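# Weisfeiler–Lehman Needs the Graph, Isomorphism Does Not: Memory Bounds for Continuous-Time Dynamic Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous-time dynamic Graph Neural Networks match the continuous-time 1-Weisfeiler–Lehman (1-WL) test if they store the current graph. We prove that this storage is essentially unavoidable. Every randomized algorithm that decides 1-WL equivalence from a stream of events on $N$ nodes needs $\Omega(N^2/\log N)$ bits. If it may read the stream $P$ times, it still needs $\tilde\Omega(N^2/P^2)$ bits, for $P$ up to nearly $\sqrt N$. Node states of polylogarithmic size therefore require $\tilde\Omega(\sqrt N)$ passes. These bounds hold for unattributed graphs without deletions. They make 1-WL polynomially harder on event streams than the isomorphism problem that it relaxes. Indeed, a linear network of state dimension $\tilde O(\sqrt N)$, which updates only the endpoints of each event, determines all isomorphisms between two current graphs in one pass. For attributed graphs updated by increments, we show that its total memory of $\tilde O(N^{3/2})$ bits is optimal among all randomized algorithms, up to logarithmic factors.

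**Keywords:** Continuous-Time Dynamic Graphs · GNN Expressivity · Weisfeiler–Lehman Test · Graph Isomorphism · Streaming Lower Bounds

## 1 Introduction

The 1-WL test is the standard measure of the distinguishing power of Graph Neural Networks (GNNs) [13, 16]. Beddar-Wiesing and Moallemy-Oureh [5] carried it over to continuous-time dynamic graphs and identified a class of networks (CGNNs) that attains it. They point out that an event reveals only a local change. Their networks recover the global context by storing the current graph and applying $2N-1$ layers to it after each event.

However, much of the appeal of event-based models such as [15] lies in summarizing the past in small node states. This raises the question whether the guarantee of [5] can be had without the stored graph. Known capacity bounds for GNNs [11] concern the output of an isomorphism class and do not answer it. For graph streams, polynomial lower bounds on the number of passes are known for few problems. With $\tilde O(N)$ bits, $\tilde\Omega(N^{1/5})$ passes are needed for the lexicographically first maximal independent set [2], and $\tilde\Omega(N^{1/3})$ for $k$-cores [3].

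In this paper, we answer the question negatively for all architectures of finite precision, as modeled in Sec. 2. First, in Sec. 3 we show that color refinement on $O(n)$ nodes can look up an entry of a table with $n^2/\log n$ bits. Second, in Sec. 4 we derive the lower bound for 1-WL, which gives $\tilde\Omega(N^{1/2})$ passes with $\tilde O(N)$ bits (Thm. 1). We then compare it with the memory needed for isomorphism (Thms. 2 and 3). Finally, Sec. 5 discusses limitations.

Subquadratic isomorphism testing in one pass is due to the recent preprint [17], which gives a randomized linear sketch for simple graphs and a lower bound for deterministic algorithms. We have not been able to compare exponents with it and claim no improvement for simple graphs. We prove an attributed version for which we can give a matching randomized lower bound. To our knowledge, Thms. 1 and 3 and the resulting separation are new.

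**Notation**

| Symbol | Meaning |
|---|---|
| $[n]$ | the set $\{1,\dots,n\}$ |
| $\log$, $h$ | binary logarithm, binary entropy function |
| $H$, $I$ | entropy and mutual information, in bits |
| $\mathbb F_p$ | the field with $p$ elements, $p$ prime |
| $A_u$ | row $u$ of a matrix $A$ |
| $\tilde O$, $\tilde\Omega$ | bounds up to powers of $\log N$ |

## 2 Foundations

This section fixes the input, the equivalence to be decided, and the models of computation.

**Definition 1 (Continuous-Time Dynamic Graph).** As in [5], a **continuous-time dynamic graph (CDG)** consists of a start graph $g_0$ and of events that add, delete or change nodes and edges at timestamps $t_0<\dots<t_T$. The current graph at time $t_i$ is denoted by $g_i$. All nodes belong to $[N]$.

A CDG is presented as a stream ordered by time. The start graph appears as a list of additions at time $t_0$, in arbitrary order. Two CDGs are presented in one common stream. The stream is independent of the random choices of the algorithm that reads it.

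**Definition 2 (CWL Equivalence).** Two nodes are **CWL equivalent** if they have the same stable 1-WL color in every current graph. Two CDGs are CWL equivalent if a bijection between their nodes preserves these colors at all timestamps.

Equal stable colors mean equal unfolding trees [5]. For graphs without edge attributes, we also use the following standard description. A partition of the nodes is **equitable** if any two nodes of one class have the same attribute and equally many neighbors in every class. The stable colors form the coarsest equitable partition.

**Definition 3 (Event Processor).** An **event processor** with $S$ bits and $P$ passes reads the stream $P$ times and keeps a state in $\{0,1\}^S$. The next state is an arbitrary function of the state, the event, the number of the pass and an unlimited read-only random string. The answer is a function of the last state and this string. The processor **decides** a property if it is correct with probability at least $2/3$ on every stream.

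This covers every CGNN of finite precision, including those with global memory, node identifiers or random features. A stored graph counts toward $S$. For the upper bound, a much weaker model will be enough.

Fix a prime $p>N$ and encode attributes by nonzero elements of $\mathbb F_p$. A current graph is then a symmetric matrix $A\in\mathbb F_p^{N\times N}$. Node attributes are on the diagonal, and zeros mark absent nodes and edges. An event adds an **increment** $\delta\in\mathbb F_p$ to an entry $A_{uv}=A_{vu}$. In Thms. 2 and 3, events are reported by their increments. For a permutation $\pi$ of $[N]$, put
$$B^\pi_{uv}=B_{\pi u,\pi v},\qquad \operatorname{Iso}(A,B)=\{\pi: B^\pi=A\}.$$

**Definition 4 (Linear Event Network).** A **linear event network** of dimension $s$ draws a random matrix $R\in\mathbb F_p^{N\times s}$ of node features. It keeps states $\mathbf q_v\in\mathbb F_p^s$, initially zero. An increment $\delta$ on $\{u,v\}$ triggers the updates
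$$\mathbf q_u\leftarrow\mathbf q_u+\delta R_v,\qquad \mathbf q_v\leftarrow\mathbf q_v+\delta R_u,$$
of which only one is applied if $u=v$. The stacked state is thus always $AR$. The readout may use the states and the random choices that define $R$.

## 3 Preliminaries

Color refinement can evaluate Boolean circuits with a constant number of nodes per gate [9]. The resulting graphs are sparse, and hence cheap to store. We need gadgets that hold nearly quadratically many bits. The difficulty is that refinement spreads through a dense graph in all directions. We contain it by orthogonality, using a partial coloring argument in the style of Beck [4].

**Lemma 1 (Orthogonal Signing).** *For every table $\Theta\in\{0,1\}^{m\times n}$ there are pairwise orthogonal vectors $a_1,\dots,a_m\in\{-1,0,1\}^n$ such that $a_j(c)=0$ whenever $\Theta_{jc}=0$, and each row has at most $m\log(n+1)$ lost positions. Here $(j,c)$ is **lost** if $\Theta_{jc}=1$ and $a_j(c)=0$.*

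*Proof.* Choose $a_j$ with largest support among the ternary vectors that vanish where required and are orthogonal to $a_1,\dots,a_{j-1}$. Suppose that its set $E$ of lost positions satisfies $2^{|E|}>(n+1)^m$. The inner product of a $0/1$ vector with a fixed $a_l$ takes at most $n+1$ values. Hence two distinct $0/1$ vectors supported on $E$ have the same inner products with $a_1,\dots,a_{j-1}$. Adding their difference to $a_j$ enlarges its support, a contradiction. $\square$

**Definition 5 (Wires and Connectors).** A **wire** $x$ is a pair of nodes $x^+,x^-$ with a common attribute used nowhere else. A **connector** consists of edges and inner nodes attached to some wires. The attributes of its inner nodes occur in no other place. A **setting** declares each wire on or off. It is **admissible** for a connector if the connector has an equitable partition that splits exactly the wires that are on.

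Consider a graph made of wires and connectors. If a setting is admissible for all connectors, their partitions combine to an equitable partition of the graph. Conversely, the stable coloring induces an admissible setting, since in our graphs the attributes of the ends of an edge identify its connector. Therefore,

$$\text{1-WL splits a wire if and only if it is on in every admissible setting.}\tag{1}$$

We use three elementary connectors.

- A **source** is an inner node adjacent to $x^+$ only. It forces $x$ to be on.
- A **link** consists of the edges $x^+y^+$ and $x^-y^-$. It requires $x,y$ to be both on or both off.
- A **parity connector** [6] has four inner nodes $(\sigma,\tau)\in\{\pm\}^2$ of one attribute, with $(\sigma,\tau)$ adjacent to $x^\sigma,y^\tau,z^{\sigma\tau}$.

A setting is admissible for a parity connector unless exactly two wires are on. Indeed, two split wires separate all inner nodes and thereby split the third wire. If at most one wire is on, we partition the inner nodes by their neighbor in that wire, if there is one. If all three are on, we use singletons.

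**Lemma 2 (Rules, after Grohe [9]).** *Each rule $x\Rightarrow z$ or $x\wedge y\Rightarrow z$ has a gadget with $O(1)$ nodes such that a setting of $x,y,z$ extends to an admissible setting of the gadget if and only if it satisfies the rule.*

*Proof.* For $x\Rightarrow z$, link two new wires $x_1,x_2$ to $x$ and put a parity connector on $x_1,x_2,z$. Exactly two of these are on precisely when $x$ is on and $z$ is off.

For $x\wedge y\Rightarrow z$, put a parity connector on new wires $x',y',z'$ and add $x\Rightarrow x'$, $y\Rightarrow y'$ and $z'\Rightarrow z$. If $x,y$ are on, this forces $z$ to be on. A setting that satisfies the rule is extended by $x'=x$, $y'=y$ and $z'=x\wedge y$. $\square$

The next lemma is the central construction. It realizes up to $mn$ rules with $O(m+n)$ nodes, provided that only one row and one column are addressed.

**Lemma 3 (Lookup).** *Let $a_1,\dots,a_m\in\{-1,0,1\}^n$ be pairwise orthogonal. There is a gadget with $O(m+n)$ nodes on wires $x_1,\dots,x_m,y_1,\dots,y_n,z$ with the following properties.*

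1. *Every admissible setting satisfies the **lookup rules** $x_j\wedge y_d\Rightarrow z$ for all $(j,d)$ with $a_j(d)\ne0$.*
2. *If a setting of these wires satisfies the lookup rules and has at most one $x_j$ and at most one $y_d$ on, then it extends to an admissible setting.*

*The nodes and attributes of the gadget depend only on $m$ and $n$.*

*Proof.* We first build a core connector, whose wires we also call $x_j,y_d,z$. A *cell* is a triple $\gamma=(c,\sigma,\tau)\in[n]\times\{\pm1\}^2$. Assign to each wire a function on cells:
$$\varphi_{x_j}(\gamma)=\sigma a_j(c),\qquad \varphi_{y_d}(\gamma)=\tau\,\mathbb 1[c=d],\qquad \varphi_z(\gamma)=\sigma\tau .$$
Each cell has two nodes $(\gamma,0),(\gamma,1)$, and all cell nodes share one attribute. Each wire $v$ has a *port* of four nodes $(v,\epsilon,e)$, where $\epsilon\in\{\pm1\}$ and $e\in\{0,1\}$. Each port has its own attribute.

Join $(v,\epsilon,e)$ to $v^\epsilon$. Join it to $(\gamma,e')$ if $\varphi_v(\gamma)=\epsilon$, or if $\varphi_v(\gamma)=0$ and $e=e'$. Thus the two nodes of $\gamma$ and the half $\epsilon$ of the port span a regular bipartite graph of degree $1+\epsilon\varphi_v(\gamma)$.

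Suppose that $x_j,y_d$ are on and $a_j(d)\neq0$. An equitable partition then separates the two halves of each of their ports, so $\varphi_{x_j}$ and $\varphi_{y_d}$ are constant on its classes of cell nodes. Only the cell $(d,a_j(d),1)$ has value $1$ under both functions. Its nodes therefore form a union of classes. They are adjacent to exactly one half of the port of $z$, so $z$ is on.

Now suppose that at most one $x_j$ and at most one $y_d$ are on, and that $a_j(d)=0$ if both exist. We show that leaving all other wires off, including $z$, is admissible. Split the ports of the wires that are on into halves, and keep the other ports whole. Group the cells by their values $\varphi_v$ for the wires $v$ that are on, keeping the two nodes of each cell together.

Every cell node has exactly two neighbors in each port. So the partition is equitable as soon as $\varphi_v$ sums to zero on every class of cells, for every wire $v$ that is off. There are three kinds of classes.

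- The class with $\varphi_{x_j}=\alpha\ne0$ is $\{(c,\alpha a_j(c),\tau):a_j(c)\ne0,\ \tau=\pm1\}$. On it, $\varphi_{x_l}$ sums to $2\alpha\langle a_j,a_l\rangle=0$ for $l\ne j$. The functions $\varphi_{y_e}$ and $\varphi_z$ cancel under $\tau\mapsto-\tau$.
- The class with $\varphi_{y_d}=\alpha\neq0$ is $\{(d,\pm1,\alpha)\}$. On it, $\varphi_{y_e}$ vanishes for $e\ne d$. The functions $\varphi_{x_l}$ and $\varphi_z$ cancel under $\sigma\mapsto-\sigma$.
- The remaining class is closed under both sign changes, so all sums vanish.

Finally, connect the outer input wires to those of the core, and the output of the core to the outer output, by rules $\Rightarrow$. Property 1 follows. For property 2, if the premise of a lookup rule holds, turn on all wires of the core and partition it into singletons. Otherwise, copy the inputs to the core and use the partition above. $\square$

We represent a bit $b$ by two wires $[b=0]$ and $[b=1]$. A Boolean circuit then translates gate by gate into rules. Tables can be stored without loss in this representation.

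**Lemma 4 (Tables).** *Let $m,n$ be powers of two with $8m\log(n+1)\le n$, and let $\Theta\in\{0,1\}^{m\times n}$. There is a system of rules and lookups with $O(n\log n)$ nodes, with address bits and a value bit, that behaves as follows. From the wires of an address $(j,d)$ it derives $[\mathrm{value}=\Theta_{jd}]$ but not the opposite wire, and it derives only the inputs $x_j,y_d$ of each lookup. Without address wires it derives nothing. Only edges inside the lookups depend on $\Theta$.*

*Proof.* Two binary trees of $O(n)$ rules decode the address into $x_j$ and $y_d$. Draw a uniform table $W$, and consider $W$, $W\oplus\Theta$ and their complements. Each of these four tables is uniform. Apply Lem. 1 to each after a uniform permutation of its columns, and undo the permutation afterwards. By symmetry, a given position is lost with probability at most $1/8$ in each table. With probability at least $1/2$, it is lost in none.

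Repeat this independently $\log(mn)+1$ times. By the union bound, there is an outcome in which every position has a repetition without loss. Build the lookups for this outcome. For each repetition, add four rules that compute the exclusive or of the two stored bits. A lookup never reports a $1$ that its table does not contain, so the wrong value is never derived. The repetition without loss derives the correct one. $\square$

Each such table can be read only once. We therefore need a hard communication problem that never returns to a table. It combines pointer chasing [14] with the idea, from bounded-storage cryptography [12], of adding up bits from random positions.

**Definition 6 (Table Chase).** Let $k$ be odd, let $M$ and $K\ge4k$ be powers of two, and let $w\geq 1$. Put $D=KM$ and $\ell=w\log D$. A **pool** consists of $K$ tables with $M$ bits each. An **address** is a table number together with a position. A **pointer** $z\in\{0,1\}^\ell$ is a list of $w$ addresses $z^1,\dots,z^w$.

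Alice and Bob each hold $\ell w$ pools, indexed by $(i,r)\in[\ell]\times[w]$. Bob also holds a pointer $z_0$. Alice owns the odd steps $t\in[k]$, and Bob the even ones. Using the pools $X_{i,r}$ of the owner, step $t$ defines bit $i$ of $z_t$ as
$$\bigoplus_{r=1}^w X_{i,r}[z_{t-1}^r].$$
The term $r$ is omitted if the table number of $z_{t-1}^r$ already occurs in one of $z_0^r,\dots,z_{t-2}^r$. The **result** is the first bit of $z_k$.

**Lemma 5 (Hardness of the Table Chase).** *Let all inputs be independent and uniform. Suppose that the players alternately send $k$ messages of $S$ bits, starting with Alice, and that $k(S+\ell)\le D/100$. Then Bob guesses the result with probability at most $1/2+k\ell\eta$, where*
$$\eta^2=(3/4)^w+\sqrt{2w}\,e^{-D/120}.$$

*Proof.* We may assume that the protocol is deterministic. After message $t$, let $z_{t-1}$ be announced. The owner of step $t-1$ can compute it, where Bob owns step $0$. Let $\Pi_t$ be the transcript up to and including this announcement. It is the transcript of a protocol, so the two inputs are independent given any prefix of it.

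Let $\Delta_t$ be the expected total variation distance of $z_t$ from uniform, given $\Pi_t$ and the input of the player who does not own step $t$. Then $\Delta_0=0$, and it suffices to show that $\Delta_t\le\Delta_{t-1}+\ell\eta$.

Let $X$ be the input of the owner of step $t$, and let $\Pi'$ consist of $\Pi_{t-1}$ and message $t$. Write $z_t=f(X,z_{t-1})$, where the omissions in $f$ are determined by $\Pi_{t-1}$. For fixed $z$, let $d(\Pi',z)$ be the distance of $f(X,z)$ from uniform given $\Pi'$. Conditional independence yields $\Delta_t=\mathbb E\,d(\Pi',z_{t-1})$. Since $\Pi'$ is a function of $\Pi_{t-1}$ and $X$, we obtain
$$\Delta_t\le\Delta_{t-1}+\mathbb E\,d(\Pi',U)$$
for an independent uniform pointer $U$.

We bound the last term one output bit at a time. For bit $i$, fix all inputs of both players except the owner's pools $X_{i,1},\dots,X_{i,w}$. Regard these as $V\in\{\pm1\}^{w\times D}$. Given also $\Pi'$ and $U$, the other output bits are determined. It is thus enough to show that the conditional bias $\beta$ of bit $i$ satisfies $\mathbb E\beta^2\le\eta^2$.

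Now $\Pi'$ is a function of $V$ with at most $2^{D/100}$ values. Draw $V'$ uniformly from the fiber of $V$. Averaging over $U$ gives
$$\mathbb E\beta^2=\mathbb E\prod_{r=1}^w\frac1D\Bigl(|O_r|+\sum_{a\notin O_r}V_{ra}V'_{ra}\Bigr),$$
where the set $O_r$ of omitted addresses has at most $D/4$ elements. If $|\langle V_r,V'_r\rangle|\le D/4$ for all $r$, each factor has absolute value at most $3/4$.

For independent uniform $V,V'$, this condition fails with probability at most $q=2we^{-D/32}$ by Hoeffding's inequality. In our coupling, a fiber of density $\alpha$ therefore contributes at most $\min(\alpha,q/\alpha)\le\sqrt q$ to the failure probability. The sum over all fibers is at most $2^{D/100}\sqrt q\le\sqrt{2w}\,e^{-D/120}$. $\square$

## 4 Memory Requirements of CGNNs

We now let color refinement carry out the table chase.

**Theorem 1 (Memory Needed for CWL Equivalence).** *Let $1\le P\le\sqrt N/\log^3N$. An event processor with $P$ passes that decides CWL equivalence of two given nodes, or of two CDGs, on $N$ nodes needs*
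$$S=\Omega\!\left(\frac{N^2}{P^2\log^9N}\right)$$
*bits. For $P=1$ it needs $\Omega(N^2/\log N)$ bits. Both bounds hold for simple unattributed graphs and streams of additions.*

*Proof.* All additions will have timestamp $t_0$, so CWL equivalence is 1-WL equivalence. We begin with node equivalence and allow node attributes.

*The construction.* Put $k=2P-1$ and $w=\lceil20\log N\rceil$. Choose powers of two $K\in[4k,8k)$ and $n=\Theta(N/(P\log^4N))$, the latter with a sufficiently small constant. Let $m$ be the largest value allowed in Lem. 4, and let $M=mn$. For large $N$ we have $k\le n$.

Given an instance of the table chase, store each of its $2\ell wK$ tables by Lem. 4, and turn on the wires of $z_0$ by sources. For each step $t$, a circuit computes from $z_0,\dots,z_{t-1}$ which terms are omitted. For each table $\Theta$, it also computes a bit $\mathrm{sel}_{t,\Theta}$ that says whether step $t$ reads $\Theta$. For $b\in\{0,1\}$ and each bit of the position, add the rules
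$$[\mathrm{sel}_{t,\Theta}=1]\wedge[\text{position bit in step }t=b]\Rightarrow[\text{address bit of }\Theta=b],$$
$$[\mathrm{sel}_{t,\Theta}=1]\wedge[\text{value of }\Theta=b]\Rightarrow[\text{corresponding term in step }t=b].$$
Further rules set the omitted terms to $0$ and compute $z_t$. The tables use $O(kn\log^4N)$ nodes, and the remaining rules use $O(k^2\log^4N)$. The total is at most $N/4$ by the choice of $n$.

Consider the set of wires that describe the true run of the chase. Inside a table that is read, include the wires derived from its address. Include no wire of an unread table. This set is closed under all rules, because each table is read at most once. By induction on $t$, each of its wires is derivable from the sources, and is hence on in every admissible setting. By Lems. 2–4, the set itself extends to an admissible setting. By (1), the two nodes of $z^*=[\mathrm{result}=1]$ are therefore equivalent if and only if the result is $0$.

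*The reduction.* Nodes and attributes do not depend on the input, if unused source nodes are kept isolated. Every edge is fixed or depends on the input of one player. Put Alice's edges first in the stream. The players simulate $P$ passes with $k$ messages of $S$ bits, and Bob learns the result with probability at least $2/3$. Since $k\ell\eta=o(1)$, Lem. 5 gives
$$S>\frac{D}{100k}-\ell\ge\frac{M}{25}-\ell=\Omega\!\left(\frac{N^2}{P^2\log^9N}\right).$$

*One pass.* Use a single lookup with $n=\Theta(N)$ and $m$ chosen as above. Alice signs a uniform table $\Theta$ by Lem. 1. Bob turns on $x_j,y_d$ for a uniform position $(j,d)$. The output wire is split exactly when $a_j(d)\neq0$. So Bob learns $\Theta_{jd}$ with error at most $1/3+1/8=11/24$. Fano's inequality gives $S\ge(1-h(11/24))mn=\Omega(N^2/\log N)$.

*Two graphs.* Let $z^*$ be the output wire, and add rules $z^*\Rightarrow y$ and $z^*\Rightarrow y'$. Form $G$ by adding the edges $y^+y'^+$ and $y^-y'^-$. Form $G'$ by adding $y^+y'^-$ and $y^-y'^+$ instead. Neither addition changes whether $z^*$ is split.

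If $z^*$ is not split, one partition is equitable in both graphs, with the same neighbor counts. The graphs are then equivalent. If $z^*$ is split, the unfolding tree of $y^\epsilon$ reveals $\epsilon$. To see this, move to an adjacent inner node of the parity connector and follow the two links back to $z^*$. The two nodes reached have equal colors exactly when $\epsilon=+$. The same holds for $y'$. The added edges join equal signs in $G$ and opposite signs in $G'$, so the graphs are not equivalent.

*Removing attributes.* Suppose that the graph has $N'$ nodes and uses the attributes $1,\dots,q$. Add a path $v_0,\dots,v_q$, and join $v_i$ to all nodes with attribute $i$. Add a hub adjacent to the whole path and to $N'+3$ new leaves. Color refinement identifies the hub by its degree, and the path as its neighbors that are not leaves. It then identifies $v_0$ by its degree, and each further $v_i$ in turn. Thus it recovers the attributes. Conversely, equitable partitions of the attributed graph extend to the new graph. The answers are unchanged, and we pad with isolated nodes to reach $N$. $\square$

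**Remark.** The proof also applies if every edge has its own timestamp and 1-WL equivalence is asked for the last current graph. One pass per refinement round, with hashed neighbor multisets, gives an algorithm with $O(N)$ passes and $\tilde O(N)$ bits. By Thm. 1, no architecture with this memory can get below $\tilde\Omega(\sqrt N)$ passes.

We turn to isomorphism. The following network is a linear sketch in the sense of [1], as is the algorithm of [17]. It uses overlaps between independent node samples, as in isomorphism property testing [7], and Freivalds' verification [8].

**Theorem 2 (Isomorphism by Linear Event Networks).** *For $0<\varepsilon<1$ there is a linear event network of dimension $O(\sqrt{N\log(N/\varepsilon)})$ with the following property. For all symmetric $A,B\in\mathbb F_p^{N\times N}$, the readout obtains $\operatorname{Iso}(A,B)$ from $AR$ and $BR$ with probability at least $1-\varepsilon$.*

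*Proof.* Put $\lambda=\lceil\ln(6N^3/\varepsilon)\rceil$ and $\kappa=\sqrt{N\lambda}$. If $N<4\lambda$, take the identity matrix for $R$. Otherwise, let $d_j=N/2^j$, and let $J$ be least with $d_J\le\kappa$. Then $d_J>\kappa/2\ge\lambda$.

For $j\in[J]$, draw independent sets $U_j,U'_j$ that contain each node independently with probability $\sqrt{\lambda/d_j}$. Put $b_j=\lceil12\sqrt{\lambda d_j}\rceil$. Further, let $U_{J+1}=U'_{J+1}=[N]$ and $b_{J+1}=\lceil\kappa\rceil$.

*Step 1: Sparse differences.* Call the restriction of $A_u-A_v$ to $U_j$ *known* if it has at most $b_j$ nonzero entries. Do the same for $B$ and $U'_j$.

For each of these sets, include in $R$ the columns $x\mapsto x^i$ for $0\le i<2b_j$, together with $\lambda$ uniform columns. Set all of them to zero outside the set. By the Vandermonde determinant, at most one $b_j$-sparse vector on the set is consistent with the first $2b_j$ measurements of a row difference. The uniform columns reject a wrong candidate except with probability $p^{-\lambda}$. So, except with probability $N^3e^{-\lambda}$, the readout finds exactly the known differences. This uses $O(\kappa)$ columns in total.

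*Step 2: Plausible permutations.* For a permutation $\pi$, let $L_j=U_j\cap\pi^{-1}(U'_j)$. Write $u\equiv_jv$ if $A_u$ and $A_v$ agree on $L_1\cup\dots\cup L_j$. In particular, $\equiv_0$ has one class. Call $\pi$ *plausible* if $\sum_{j\le J}|L_j|\le24\kappa$ and, for all $j\in[J+1]$ and $u\equiv_{j-1}v$:

- $A_u-A_v$ is known on $U_j$, and $B_{\pi u}-B_{\pi v}$ is known on $U'_j$;
- $A_{ux}-A_{vx}=B^\pi_{ux}-B^\pi_{vx}$ for all $x\in L_j$.

The readout can check this for $j=1,2,\dots$ in turn, since $\equiv_{j-1}$ and the known differences determine $\equiv_j$. The *signature* of $\pi$ is the set of triples $(j,x,\pi x)$ with $j\le J$ and $x\in L_j$. Plausible permutations have at most $(JN^2+1)^{24\kappa}\le N^{72\kappa}$ signatures.

*Step 3: The signature determines $B^\pi$.* Let $\pi,\sigma$ be plausible with the same signature. They define the same relations $\equiv_j$. Put $E^\pi=B^\pi-A$ and $E^\sigma=B^\sigma-A$. We show by induction on $j\le J$ that $\pi C=\sigma C$ for every class $C$ of $\equiv_j$. This is clear for $j=0$.

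Let $C$ be a class of $\equiv_{j-1}$, and let $x\in L_j$. By plausibility, $E^\pi_{ux}$ and $E^\sigma_{ux}$ are constant for $u\in C$. Their sums over $C$ agree, because $\pi C=\sigma C$ and $\pi x=\sigma x$. As $0<|C|<p$, both constants have the same value $e_x$. Hence both permutations map the $\equiv_j$-class of $u\in C$ onto
$$\{v\in\pi C: B_{v,\pi x}=A_{ux}+e_x\text{ for all }x\in L_j\}.$$
This completes the induction.

Plausibility at level $J+1$ says that $E^\pi$ has equal rows within each class of $\equiv_J$. By symmetry, it is constant on every block $C\times C'$ of two such classes, and so is $E^\sigma$. Their block sums agree, and $|C||C'|\neq0$ in $\mathbb F_p$. Thus $B^\pi=B^\sigma$.

*Step 4: Verification.* Add $\lceil150\kappa\rceil$ independent pairs of uniform columns $\xi,\zeta$ to $R$. With $\zeta^\pi_u=\zeta_{\pi u}$, the readout can compute
$$\sum_u\xi_u(B\zeta)_{\pi u}-\sum_u(A\xi)_u\zeta_{\pi u}=\xi^\top E^\pi\zeta^\pi .$$
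Let $F$ be the set of plausible permutations for which all these values vanish. Every plausible isomorphism belongs to $F$.

To exclude false positives, apply this test only to the lexicographically first plausible permutation of each signature. Let $F'$ consist of all plausible permutations whose representative belongs to $F$. The representatives are independent of the new columns. If $E^\pi\ne0$, each value vanishes with probability at most $2/p\le N^{-1/2}$. So some representative is wrongly accepted with probability at most $N^{72\kappa-75\kappa}\le e^{-\lambda}$. Otherwise, by Step 3, $F'$ is exactly the set of plausible isomorphisms.

*Step 5: Most isomorphisms are plausible.* Fix $\pi\in\operatorname{Iso}(A,B)$. For $j\le J$, the set $L_j$ contains each node independently with probability $\lambda/d_j$. Two rows at Hamming distance more than $d_j$ thus agree on $L_j$ with probability at most $e^{-\lambda}$.

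We also use the Chernoff bound $\Pr[Z\ge r]\le2^{-r}$ for binomial $Z$ and $r\ge6\,\mathbb EZ$. Two rows at distance at most $d_{j-1}$ differ in more than $b_j$ sampled columns with probability at most $2^{-12\lambda}$. The same bound applies to the event $|L_j|>6\lambda2^j$.

With probability at least $1-2N^3e^{-\lambda}$, none of these events occurs. Then $u\equiv_jv$ implies distance at most $d_j$, so all required differences are known. Moreover, $\sum_{j\le J}|L_j|\le12\lambda2^J\le24\kappa$. Hence $\pi$ is plausible.

Suppose that isomorphisms exist. By Markov's inequality, more than half of them are plausible, except with probability $4N^3e^{-\lambda}$. For $\pi_0\in F'$, the set $Q=\pi_0^{-1}F'$ then contains more than half of the group $\operatorname{Iso}(A,A)$. For every element $\gamma$ of this group, $Q$ meets $\gamma Q^{-1}$, so $QQ$ is the whole group. The readout returns $F'\pi_0^{-1}F'$, or the empty set if $F'$ is empty. The total error is at most $6N^3e^{-\lambda}\le\varepsilon$. $\square$

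A union bound over the timestamps, together with Thm. 1, gives the separation.

**Corollary 1 (1-WL Is Harder than Isomorphism).** *A linear event network of dimension $O(\sqrt{N\log(N(T+1)/\varepsilon)})$ determines, with probability at least $1-\varepsilon$ and at all timestamps simultaneously, the isomorphisms between the current graphs of two CDGs and their automorphism groups. For unattributed graphs, constant $\varepsilon$ and polynomial $T$, it uses one pass and $O((N\log N)^{3/2})$ bits, including the node features. With this memory, deciding CWL equivalence needs $\Omega(N^{1/4}/\log^6N)$ passes.*

To show that Thm. 2 is optimal, we need two more lemmas. The first is a version of the linearization theorem of Hosseini, Lovett and Yaroslavtsev [10], and its proof follows theirs.

**Lemma 6 (Linearization).** *Feed $t=\lceil4D\log p\rceil$ independent uniform vectors of $\mathbb F_p^D$ to a deterministic processor with $S$ bits. Let $W$ be their sum, and let $\Pi$ list the states after each vector. There is a subspace $L=L(\Pi)$ with $\mathbb E\dim L\le3S$ such that, given $\Pi$, the law of $W$ is within total variation distance $p^{-D}$ of that of $W+W'$. Here $W'$ is uniform in $L^\perp$ and conditionally independent of $W$.*

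*Proof.* Given $\Pi$, the vectors are independent and uniform on sets of densities $\alpha_i$, where $\mathbb E\ln(1/\alpha_i)\le S\ln2$. Let $f_i$ be their characteristic functions. Call $\xi$ *heavy* if $\sum_i|f_i(\xi)|^2\ge t/2$, and let $L$ be the span of the heavy vectors.

For linearly independent $\xi_1,\dots,\xi_r$, Pinsker's inequality and subadditivity of entropy give $\sum_j|f_i(\xi_j)|^2\le2\ln(1/\alpha_i)$. Apply this to a heavy basis of $L$ and sum over $i$. We obtain $\mathbb E\dim L\le4S\ln2\le3S$.

The characteristic functions of $W$ and $W+W'$ agree on $L$. Outside $L$, the second vanishes, and the first has modulus at most $2^{-t/2}\le p^{-2D}$ by the inequality of arithmetic and geometric means. Parseval's identity and Cauchy–Schwarz bound the distance by $p^{D/2-2D}\le p^{-D}$. $\square$

The second lemma is an instance of the classical maximal slope argument.

**Lemma 7 (Random Intersections).** *Let a finite group act irreducibly on $\mathbb F_p^D$, and let $g$ be a uniform group element. Then all subspaces $L_1,L_2$ satisfy*
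$$\mathbb E\dim(L_1\cap gL_2)\le\frac{\dim L_1\dim L_2}{D}.$$

*Proof.* The function $\psi(U)=\mathbb E\dim(U\cap gL_2)$ is invariant under the group and satisfies
$$\psi(U)+\psi(U')\le\psi(U+U')+\psi(U\cap U').$$
Let $\mu$ be the maximum of $\psi(U)/\dim U$ over $U\ne0$. By this inequality, a sum of maximizers is a maximizer. The sum of all translates of a maximizer is invariant, so it is the whole space. Hence $\mu=\dim L_2/D$. $\square$

**Theorem 3 (Memory Needed for Isomorphism).** *An event processor with one pass that receives increments in $\mathbb F_p$ and decides whether two current graphs are isomorphic needs $\Omega(N^{3/2}/\sqrt{\log p})$ bits. For $p$ polynomial in $N$, the memory needed for this problem is therefore $N^{3/2}$ up to logarithmic factors.*

*Proof.* We may assume that $N=4n$ is large. Encode $X\in\mathbb F_p^{n\times n}$ by a bipartite graph with row nodes $(i,\sigma)$ and column nodes $(j,\tau)$, where $\sigma,\tau\in\{\pm1\}$. The entry between these two nodes is $\sigma\tau X_{ij}$. The encoding is linear, so increments of $X$ translate into events.

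Draw $X$, permutations $\rho,\gamma$ of $[n]$ and sign vectors $a,b\in\{\pm1\}^n$ independently and uniformly. Define $Y=gX$ by
$$Y_{\rho i,\gamma j}=a_ib_jX_{ij}.$$
These maps $g$ form a group that preserves the standard bilinear form. It acts irreducibly. Indeed, as $p$ is odd, linear combinations of sign changes project onto any single entry, and permutations move this entry anywhere.

The stream has three parts. The first consists of the random vectors of Lem. 6, for pairs of matrices, so that $D=2n^2$. The second adds $(X,Y)-W$. The third chooses a uniform $i\in[n]$ and sets the node attributes as follows:

- Each column node $(j,\tau)$ of the first graph shares a private attribute with $(\gamma j,b_j\tau)$ of the second.
- The row node $(i,+)$ of the first graph shares a private attribute with $(\rho i,+)$ of the second.
- All other nodes get one further common attribute.

If $a_i=1$, then $g$ induces an isomorphism. Conversely, an isomorphism forces $X_{ij}=b_jY_{\rho i,\gamma j}=a_iX_{ij}$ for all $j$. So the correct answer reveals $a_i$, unless row $i$ of $X$ is zero.

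Fix the random string so that the average error is at most $1/3$. Let $L_1,L_2$ be the projections of $L$ to the two matrix coordinates. Let $Z$ list the values $\langle\xi,X\rangle$ for $\xi\in L_1$ and $\langle\xi,Y\rangle$ for $\xi\in L_2$. Given $\Pi$, the law of $(X,Y)-W-W'$ depends on $(X,Y)$ only through $Z$. The third part of the stream depends only on $i$ and $O=(\rho,\gamma,b)$.

Hence $a_i$ can be guessed from $(\Pi,O,Z,i)$ with error at most $1/3+p^{-n}+p^{-D}\le0.4$. Since $a$ is uniform and independent of $(\Pi,O)$, Fano's inequality gives
$$I(a;Z\mid\Pi,O)\ge(1-h(0.4))\,n.\tag{2}$$

Now fix $\Pi$. The entropy of $Z$ is at most $(\dim L_1+\dim L_2)\log p$. For fixed $g$, it equals $\dim(L_1+g^{-1}L_2)\log p$. By Lem. 7,
$$I(a;Z\mid O)\le\mathbb E\dim(L_1\cap g^{-1}L_2)\log p\le\frac{(\dim L)^2\log p}{n^2}.$$
This information is also at most $n$. It is therefore at most the geometric mean $\dim L\cdot\sqrt{(\log p)/n}$ of the two bounds. Averaging over $\Pi$ and using (2), we get
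$$3S\sqrt{(\log p)/n}\ge(1-h(0.4))\,n,$$
which proves the lower bound. The upper bound is Thm. 2. $\square$

## 5 Discussion and Conclusion

We asked whether the stored current graph in the expressivity theorem of [5] can be replaced by small node states. At finite precision it cannot. Matching the continuous-time 1-WL test takes nearly quadratic memory or polynomially many passes over the events (Thm. 1). Isomorphism, although it is the finer relation, can be decided from node states of dimension $\tilde O(\sqrt N)$ in one pass (Thm. 2). On event streams, the ordering of the two tests by memory is thus the reverse of their ordering by distinguishing power.

The results have three limitations. Thm. 1 concerns networks that realize CWL equivalence exactly, and it does not cover those that merely separate at least as many graphs. The readout in Thm. 2 compares two states by exhaustive search, so it is neither efficient nor an invariant embedding of a single graph. Finally, Thm. 3 uses attributes that change by modular increments, and we do not prove a matching bound for unattributed graphs.

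Future work may close the gap between $\tilde\Omega(\sqrt N)$ and $O(N)$ passes for color refinement with $\tilde O(N)$ bits. It also remains open whether the higher levels of the WL hierarchy behave like 1-WL or like isomorphism.
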